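# CLIPPED SPECTRAL CONTRASTIVE LEARNING: EXACTLY CORRECTING WRONG CONNECTIONS IN POSITIVE-PAIR GRAPHS UP TO THE OPTIMAL THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Positive-pair graphs contain wrong connections, which join samples of different classes. We determine, up to an absolute constant, how many of them a representation can correct. Suppose that at most an $\eta$ fraction of each sample's positive-pair weight is wrong, and let $\lambda_{k+1}$ be the $(k+1)$-th Laplacian eigenvalue of the graph. If $\eta\le c\lambda_{k+1}/\log k$, a polynomial-time algorithm computes, without labels, a $k$-dimensional representation on which a linear probe classifies *every* sample correctly. One representation serves all such labelings and all target distributions. The wrong connections may be adversarial, and the classes may be imbalanced or disconnected. Conversely, at $\eta=C\lambda_{k+1}/\log k$ there are graphs on which this guarantee requires $\lfloor e^{\sqrt k}\rfloor$ dimensions, and on which every representation of dimension $e^{o(\sqrt k)}$ is at chance level on some target distribution. The spectral contrastive loss, with or without zero-mean regularization, has no such guarantee at any positive rate $\eta$.

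## 1 INTRODUCTION

Contrastive learning relies on positive pairs sharing their downstream label. The positive-pair graph of HaoChen et al. [7] makes this precise. The spectral contrastive loss (SpeCL) learns the leading eigenfunctions of the graph, and a linear probe succeeds when few edges cross between classes. Noisy views [5] and noisy labels create such crossing edges. Zhou et al. [14] call them *wrong connections*. They regard finding and repairing them as out of reach when the structure of the graph is unknown, and instead weaken them by zero-mean regularization, which lowers all edge weights by the same amount.

Earlier guarantees are of two kinds. The first kind allows general graphs but leaves a positive error. In [7] this error is measured under the pretraining distribution. HaoChen et al. [8] bound the wrong connections of each sample, as we do, and obtain exponentially small error on a target domain whose mass is comparable to that of the source. Related results cover stochastic block models [13, 14] and label propagation [3]. None of them gives zero error on an arbitrary, possibly rare, target domain.

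The second kind is exact, but assumes that every class is an expander. Ling and Strohmer [11] then recover the partition by semidefinite programming. Boedihardjo et al. [2] recover it by spectral clustering, at the price of a factor $\ln N$ for $N$ samples. In that setting the graph determines a single correct partition. Representation learning faces a harder problem, since one graph can support exponentially many tasks and the features must be fixed before the task is known.

This paper asks when a low-dimensional representation can correct all wrong connections for all tasks at once, on an arbitrary graph. Our contributions are the following:

- We give a polynomial-time algorithm that achieves this in dimension $k$ whenever $\eta\lesssim\lambda_{k+1}/\log k$. The condition does not involve $N$ or the masses of the classes. The probe needs at most $k$ labels, at points chosen in advance (Theorem 3.1).
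- We prove that the threshold $\lambda_{k+1}/\log k$ is optimal for all representations, however they are computed. Raising $\eta$ by a constant factor takes the necessary dimension from $k$ to $\lfloor e^{\sqrt k}\rfloor$ (Theorem 3.4).
- We show that zero-mean regularized SpeCL can fail at every positive rate (Proposition 2.1), and that it has zero error once the graph has been repaired by our algorithm (Corollary 3.3).

## 2 PRELIMINARY

Following [7, 8], let $\mathcal X$ be a finite set of $N$ samples. A positive-pair graph is a symmetric distribution $p$ on $\mathcal X\times\mathcal X$ with marginal $\mu>0$. Its transition matrix is $P(x,x')=p(x,x')/\mu(x)$. Norms and inner products of functions on $\mathcal X$ are those of $L^2(\mu)$. The Dirichlet energy is

$$\mathcal E(u)=\tfrac12\,\mathbb E_{(x,x^+)\sim p}\big[(u(x)-u(x^+))^2\big]=\langle u,(I-P)u\rangle .$$

Let $0=\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $I-P$. The conductance of a nonempty set is $\phi(A)=p(A,A^c)/\mu(A)$. Let $\rho_{k+1}$ be the minimum of $\max_i\phi(A_i)$ over all $k+1$ disjoint nonempty sets. It satisfies $\rho_{k+1}\ge\lambda_{k+1}/2$ [10]. Throughout,

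$$1\le k<N,\qquad \ell=\lceil\log_2(k+1)\rceil .$$

We write $\Delta_k$ for the probability simplex in $\mathbb R^k$ and $D(v,v')=\frac12\|v-v'\|_1$.

**Wrong Connections.** A labeling $y$ of $\mathcal X$, with any number of classes, is *$\eta$-stable* if

$$\mathbb P\big(y(x^+)\ne y(x)\mid x\big)\le\eta\qquad\text{for every }x\in\mathcal X. \tag{2.1}$$

This is the max-expansion assumption of [8]. It places no restriction on where the wrong connections go.

**Spectral Contrastive Loss.** For $f:\mathcal X\to\mathbb R^d$ and $\tau\ge0$, the loss of [14] is

$$\mathcal L(f;\tau)=-2\,\mathbb E_{p}\big[f(x)^\top f(x^+)\big]+\mathbb E_{\mu\otimes\mu}\big[(f(x)^\top f(x^-)+\tau)^2\big]=\|K_f-(P-\tau J)\|_{\rm HS}^2+const. \tag{2.2}$$

Here $K_f$ is the operator on $L^2(\mu)$ with kernel $f(x)^\top f(x')$, and $J$ is the projection onto constants. The case $\tau=0$ is SpeCL.

**Limitations.** The term $\tau J$ cancels weight that is spread uniformly over all pairs. It changes no eigenfunction, however, and the effect of nonuniform wrong connections can accumulate along paths.

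**Proposition 2.1.** *For every $\eta\in(0,1)$ and $d\ge1$ there are a graph with $\lambda_4=1/2$, an $\eta$-stable binary labeling and four samples with the following property. For every $\tau\ge0$ and every minimizer $f:\mathcal X\to\mathbb R^d$ of $\mathcal L(\cdot\,;\tau)$, each affine probe on $f$ misclassifies at least one of the four samples.*

## 3 CLIPPED SPECTRAL CONTRASTIVE LEARNING

The algorithm finds *seeds*, which are sets that no stable labeling can split, and extends features from the seeds to all other samples. Its only inputs are the graph and an integer $k$ with $\lambda_{k+1}>0$. It uses the parameters

$$\eta_0=\frac{\lambda_{k+1}}{250\,\ell},\qquad \theta=50\,\ell\,\eta_0 . \tag{3.1}$$

Appendix A discusses the design, and Appendix B contains all proofs.

### 3.1 Clipped Weight Reduction

We reduce the similarity of each positive pair by a margin and clip the result at zero:

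$$\mathcal E_{\rm clip}(u)=\tfrac12\|u\|^2-\mathbb E_p\Big[\Big(u(x)u(x^+)-\tfrac14\big(u(x)^2+u(x^+)^2\big)\Big)_+\Big].$$

Equivalently, $\mathcal E_{\rm clip}(u)=\min_\Gamma\mathcal E_\Gamma(u)$, where $\Gamma$ ranges over symmetric sets of retained pairs and

$$\mathcal E_\Gamma(u)=\frac12\sum_{(x,x')\in\Gamma}p(x,x')\big(u(x)-u(x')\big)^2+\frac14\sum_{(x,x')\notin\Gamma}p(x,x')\big(u(x)^2+u(x')^2\big). \tag{3.2}$$

For a nonempty set $B$, let $s_1(B,\Gamma)\le s_2(B,\Gamma)$ be the two lowest eigenvalues of this form on functions supported in $B$. Put $s_2=\infty$ if $|B|=1$. Since $\mathcal E_\Gamma(|u|)\le\mathcal E_\Gamma(u)$, the eigenvalue $s_1$ has a nonnegative eigenfunction.

**Procedure Seed$(R)$.** Start from the node $(R,\mathcal X\times\mathcal X)$ and process nodes $(B,\Gamma)$ in breadth-first order.

1. Compute a nonnegative eigenfunction $u$ for $s_1(B,\Gamma)$. If some $(x,x')\in\Gamma$ has $u(x)^2+u(x')^2>4u(x)u(x')$, delete this pair and its reverse from $\Gamma$, and repeat this step.
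2. If $s_2(B,\Gamma)>s_1(B,\Gamma)+8\eta_0$, stop and return $\operatorname{supp}u$.
3. Otherwise, take an eigenfunction $v\perp u$ for $s_2(B,\Gamma)$ and create two children with the current $\Gamma$. Their sets are $\{v>0\}$ and $\{v<0\}$ if $v$ takes both signs, and $\operatorname{supp}u$ and $\operatorname{supp}v$ if it does not.

### 3.2 Trimmed Alignment

We build $f:\mathcal X\to\Delta_k$ on a growing set $U$, which is initially empty. While $U\ne\mathcal X$, we apply one of two rules.

**Extension.** Suppose that some $x\notin U$ has $P(x,U)\ge\theta$. Let $\nu$ be the law of $x^+$ given $x$ and $x^+\in U$. For $z\in U$, let $U_z=\{x'\in U:D(f(x'),f(z))\le\frac12\}$. Set

$$f(x)=\begin{cases}\mathbb E_\nu[f(x^+)\mid x^+\in U_z] & \text{if }\nu(U_z)>\frac12\text{ for some }z\in U\text{ (choose any)},\\[2pt] \mathbb E_\nu[f(x^+)] & \text{otherwise},\end{cases} \tag{3.3}$$

and add $x$ to $U$.

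**Seeding.** If there is no such $x$, let $A_j=\text{Seed}(\mathcal X\setminus U)$, where $j$ is the next unused coordinate. Set $f=e_j$ on $A_j$ and add $A_j$ to $U$.

In (3.3), $f(x)$ minimizes the alignment loss against its retained partners. Partners are discarded only when a majority of them have similar features.

### 3.3 Exact Correction on Every Target Domain

**Theorem 3.1.** *On any positive-pair graph with $\lambda_{k+1}>0$, the algorithm creates at most $k$ seeds. It uses $O(k^2N^2)$ symmetric eigendecompositions of size at most $N$, and $\operatorname{poly}(N)$ further operations. Let $y$ be any $\eta$-stable labeling with*

$$\eta\le\frac{\lambda_{k+1}}{250\,\ell}.$$

*Then $y$ takes a single value $y(A_j)$ on each seed, and*

$$\sum_{j:\ y(A_j)\ne y(x)}f_j(x)\ \le\ \frac{80\,\eta\ln k}{\lambda_{k+1}}\ <\ \frac14\qquad\text{for every }x\in\mathcal X. \tag{3.4}$$

*Consequently, the linear probe $x\mapsto\arg\max_c\sum_{j:\,y(A_j)=c}f_j(x)$ has zero error under every distribution on $\mathcal X$. Moreover, any two samples with different labels satisfy $D(f(x),f(x'))>\frac12$.*

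**Remark.** (*i*) One label from each seed determines the probe, and hence identifies every wrong connection. Even without labels, deleting the pairs with $D>\frac12$ removes all wrong connections, although it may also remove correct ones. (*ii*) The dimension is optimal up to one, because a graph with $k$ components needs $k-1$ dimensions for affine probes. (*iii*) For $\eta\le10^{-3}$, the theorem classifies the graphs of Proposition 2.1 correctly in dimension three.

If running time is ignored, the eigenvalue can be replaced by the multiway conductance, which may be much larger.

**Proposition 3.2.** *Suppose that $\rho_{k+1}>0$. There are at most $k$ seeds and a map $f:\mathcal X\to\Delta_k$ for which the conclusions of Theorem 3.1 on labelings hold whenever $\eta\le\rho_{k+1}/(100\ell)$. The middle term of (3.4) becomes $32\eta\ln k/\rho_{k+1}$.*

The output of the algorithm also defines a repaired graph with the same marginal. Summing over the coordinates in use, set

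$$\tilde p(x,x')=\mu(x)\mu(x')\sum_j\frac{f_j(x)f_j(x')}{\mathbb E_\mu f_j}.$$

**Corollary 3.3.** *Let $d\ge k$ and $\tau\ge0$. Every minimizer of $\mathcal L(\cdot\,;\tau)$ on $\tilde p$ admits an affine probe with zero error for each labeling that is $\eta_0$-stable on $p$.*

### 3.4 Optimality of the Threshold

The factor $\log k$ cannot be removed by another loss or algorithm, even with $\operatorname{poly}(k)$ dimensions.

**Theorem 3.4.** *Let $k\ge2^{120}$, $\lambda\in(0,\frac13]$ and $m=\lfloor e^{\sqrt k}\rfloor$. There are a positive-pair graph with $\lambda_{k+1}=\lambda$, a target distribution $\mathcal T$, and labelings $y_1,\dots,y_m:\mathcal X\to\{0,1\}$ that are $\eta$-stable with*

$$\eta=\frac{250\,\lambda_{k+1}}{\ell},$$

*such that every $f:\mathcal X\to\mathbb R^d$ and all affine probes $(w_j,b_j)$ satisfy*

$$\frac1m\sum_{j=1}^m\mathbb P_{x\sim\mathcal T}\Big(\mathbb 1[w_j^\top f(x)+b_j>0]\ne y_j(x)\Big)\ \ge\ \frac12-\sqrt{\frac{d\ln(m+1)}{2m}}. \tag{3.5}$$

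*Zero error on all $m$ labelings requires $d\ge m$. The graph can be generated by drawing two independent augmentations of a random input.*

**Remark.** The representation may depend on $\mathcal T$ and on all the labelings, so the obstruction is not computational. Since $\rho_{k+1}\ge\lambda_{k+1}/2$, the theorem also shows that Proposition 3.2 is optimal up to a constant. The target domain in the construction has very small pretraining mass, which is a case that Theorem 3.1 covers.

## 4 CONCLUSION

The rate of wrong connections that a low-dimensional representation can correct on every positive-pair graph is $\Theta(\lambda_{k+1}/\log k)$. Below this rate, clipped weight reduction and trimmed alignment give zero error for every task and target domain in dimension $k$. Above it, no representation of polynomial dimension can do so. These are results about the population graph with a bound on each sample's wrong connections. We have not optimized the constants or run experiments, and obtaining the same guarantee by training a parametric encoder on sampled pairs remains open.

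# Appendix for "Clipped Spectral Contrastive Learning"

## A MORE CLARIFICATION

### A.1 Why Neither Averaging nor Clustering Suffices

Plain averaging from the seeds, as in harmonic label propagation [15], can admit a fraction of order $\eta$ of wrong mass at each step. On the long paths of Section B.4, this eventually reverses the label.

Hard clustering fails for a different reason. In the construction of Section B.3, keep only the singleton states $\{j\}$. Send $\{j\}$ to an absorbing state $(h,h(j))$ for a uniformly random $h\in\mathcal H$, and put $y_i(h,z)=\mathbb 1[h(i)=z]$. There are $O(t^4\ln m)$ absorbing states, and each label changes with probability at most $2/t^2$. Take $t^2$ to be a large constant multiple of $\ell$. For large $k$, Lemma B.4 then gives a graph covered by Theorem 3.1 with $m=\exp(\Omega(k/\ell^2))$. Its singleton states have distinct label vectors, so a partition that respects all stable labelings needs at least $m$ parts.

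Rule (3.3) avoids both problems. It admits wrong mass only when averaging also raises the entropy of the feature by a constant, and that entropy cannot exceed $\ln k$.

### A.2 Comparison to Earlier Techniques

Truncated quadratic energies go back to [1]. Splitting a set until it is well connected is the idea of expander decomposition, and Oveis Gharan and Trevisan [12] combine it with higher eigenvalues. Lemma B.1 is the easy direction of the higher-order Cheeger inequality [10]. Discarding outlying neighbors before averaging is standard in resilient consensus [9]. The lower bound uses universal and perfect hash families [4, 6]. To our knowledge, the certificate in Lemma B.2, the entropy invariant in Lemma B.3 and the construction in Section B.3 are new.

When every class is an expander, [11] needs no factor $\log k$. Theorem 3.4 shows that this factor is the cost of allowing general classes. The transfer results of [8, 13, 14] also predict labels for clusters that contain no labeled point. That requires further assumptions, which we do not make.

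## B PROOF OF THEOREMS, LEMMAS AND PROPOSITIONS

Call a set *pure* if every $\eta_0$-stable labeling is constant on it.

### B.1 Proof of Theorem 3.1

*Proof.* Whenever the seeding rule is applied, the set $R=\mathcal X\setminus U$ satisfies $P(x,R^c)<\theta$ for all $x\in R$. Hence $\phi(R)<\theta$. By Lemma B.2, Seed$(R)$ returns a nonempty pure subset of $R$ that supports a function $u$ with $\mathcal E(u)<\frac12\lambda_{k+1}\|u\|^2$. The seeds are disjoint, so Lemma B.1 shows that there are at most $k$ of them.

Both rules enlarge $U$, so the algorithm terminates. Each call to Seed processes fewer than $2^\ell\le2k$ nodes, and each node deletes at most $N^2$ pairs. This gives the stated cost.

Since $\theta=\lambda_{k+1}/5$, Lemma B.3 gives (3.4). The correct class therefore has score greater than $3/4$ at every sample. The claim on $D$ is (B.3) below. □

**Lemma B.1.** *There are no $k+1$ nonzero, disjointly supported functions $u_i$ with $\mathcal E(u_i)<\frac12\lambda_{k+1}\|u_i\|^2$.*

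*Proof.* Each edge meets at most two supports. Thus every nonzero $u=\sum_ic_iu_i$ would satisfy
$$\mathcal E(u)\le2\sum_ic_i^2\mathcal E(u_i)<\lambda_{k+1}\|u\|^2 .$$
This contradicts the Courant–Fischer theorem. □

**Lemma B.2.** *If $\phi(R)\le\theta$, then Seed$(R)$ stops at depth less than $\ell$. Its output $A=\operatorname{supp}u\subseteq R$ is pure, and $\mathcal E(u)<\frac12\lambda_{k+1}\|u\|^2$.*

*Proof.* Write $\mathcal E_\Gamma(v)=\langle v,Mv\rangle$. The operator $M$ is self-adjoint, and its off-diagonal entries are $-P(x,x')\mathbb 1[(x,x')\in\Gamma]$.

*Effect of step 1.* A deleted pair satisfies $(u(x)-u(x'))^2>\frac12(u(x)^2+u(x')^2)$. Deleting it does not increase $\mathcal E_\Gamma(u)$, and therefore does not increase $s_1$. When step 1 ends, each retained pair has $u(x')^2\le4u(x)u(x')$. Hence

$$u(x')\le4u(x)\qquad\text{for all }(x,x')\in\Gamma. \tag{B.1}$$

*The output is pure.* We have $Mu=s_1u$ on $B$. For any $c:\mathcal X\to\mathbb R$, it follows that

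$$\mathcal E_\Gamma(cu)-s_1\|cu\|^2=\langle cu,M(cu)\rangle-\langle c^2u,Mu\rangle=\frac12\sum_{(x,x')\in\Gamma}p(x,x')u(x)u(x')\big(c(x)-c(x')\big)^2. \tag{B.2}$$

Suppose that an $\eta_0$-stable labeling is not constant on $\operatorname{supp}u$, and let $S$ be one of its classes meeting $\operatorname{supp}u$. Then $u_1=u1_S$ and $u_2=u1_{S^c}$ are nonzero. Put
$$w=\sum_{(x,x')\in\Gamma\cap(S\times S^c)}p(x,x')u(x)u(x').$$
Every sample sends at most an $\eta_0$ fraction of its weight across the cut $(S,S^c)$. Applying (B.1) from either side gives $w\le4\eta_0\|u_1\|^2$ and $w\le4\eta_0\|u_2\|^2$. For $v=c_1u_1+c_2u_2$, identity (B.2) now yields
$$\mathcal E_\Gamma(v)-s_1\|v\|^2=(c_1-c_2)^2w\le2(c_1^2+c_2^2)w\le8\eta_0\|v\|^2 .$$
These functions form a two-dimensional space, so $s_2\le s_1+8\eta_0$. Thus step 2 returns only pure sets.

*Effect of step 3.* Suppose that $v=v_+-v_-$ takes both signs. The off-diagonal entries of $M$ are nonpositive, so
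$$\mathcal E_\Gamma(v_+)=\langle v_+,Mv\rangle+\langle v_+,Mv_-\rangle\le s_2\|v_+\|^2,$$
and likewise for $v_-$. If $v$ has one sign, then $v\perp u$ forces $u$ and $v$ to have disjoint supports. In both cases the children are disjoint nonempty subsets of $B$, and each has lowest eigenvalue at most $s_2\le s_1+8\eta_0$.

*Termination.* At the root, $s_1\le\mathcal E(1_R)/\|1_R\|^2=\phi(R)\le\theta$. So a node at depth at most $\ell$ has $s_1\le\theta+8\ell\eta_0=58\ell\eta_0$. For $u\ge0$ we have $(u(x)-u(x'))^2\le u(x)^2+u(x')^2$, and hence $\mathcal E(u)\le2\mathcal E_\Gamma(u)$. The nonnegative eigenfunction of such a node therefore satisfies
$$\mathcal E(u)\le116\,\ell\eta_0\|u\|^2<\tfrac12\lambda_{k+1}\|u\|^2 .$$
If no node of depth less than $\ell$ returned a set, there would be $2^\ell\ge k+1$ disjoint nodes at depth $\ell$. This contradicts Lemma B.1. □

**Lemma B.3.** *Let $\theta=50\ell\eta_0>0$, and run the construction of Section 3.2 with any seeding rule that produces at most $k$ seeds, all pure. For an $\eta$-stable labeling $y$ with $\eta\le\eta_0$, put $\operatorname{err}(x)=\sum_{j:\,y(A_j)\ne y(x)}f_j(x)$. With $H$ denoting entropy in nats, every $x$ satisfies*

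$$\operatorname{err}(x)\le\frac{16\eta}{\theta}\,H(f(x))\le\frac{16\eta\ln k}{\theta}<\frac14 .$$

*Proof.* Let $\epsilon=\eta/\theta\le1/(50\ell)$. The last two inequalities follow from $H\le\ln k\le\ell\ln2$. We prove the first by induction on the order in which samples enter $U$. On a seed, $\operatorname{err}=0$.

The induction hypothesis implies that, for $z,z'\in U$,

$$y(z)\ne y(z')\quad\Longrightarrow\quad D(f(z),f(z'))>\tfrac12. \tag{B.3}$$

Indeed, the seeds with label $y(z)$ have mass greater than $3/4$ under $f(z)$, and less than $1/4$ under $f(z')$.

Let $x$ be added by extension. Since $P(x,U)\ge\theta$, we have $\nu(y(x^+)\ne y(x))\le\epsilon$.

*Case 1: $\nu(U_z)>\frac12$ for the chosen $z$.* By (B.3), all points of $U_z$ have label $y(z)$. Since $\epsilon<\frac12$, this label is $y(x)$. The induction hypothesis and the concavity of $H$ give
$$\operatorname{err}(x)=\mathbb E_\nu[\operatorname{err}(x^+)\mid U_z]\le16\epsilon\,\mathbb E_\nu[H(f(x^+))\mid U_z]\le16\epsilon H(f(x)).$$

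*Case 2: there is no such $z$.* The set $\{x'\in U:D(f(x'),f(x))\le\frac14\}$ is contained in $U_z$ for each of its members $z$. Its $\nu$-mass is therefore at most $\frac12$. Since $f(x)=\mathbb E_\nu f(x^+)$, Pinsker's inequality gives
$$H(f(x))-\mathbb E_\nu H(f(x^+))=\mathbb E_\nu\,\mathrm{KL}\big(f(x^+)\,\|\,f(x)\big)\ge2\,\mathbb E_\nu D(f(x^+),f(x))^2\ge\frac1{16}.$$
Wrong partners contribute at most $\epsilon$ to $\operatorname{err}(x)$. Hence
$$\operatorname{err}(x)\le\epsilon+16\epsilon\,\mathbb E_\nu H(f(x^+))\le16\epsilon H(f(x)). \qquad\square$$

### B.2 Proof of Proposition 3.2 and Corollary 3.3

*Proof of Proposition 3.2.* Use $\eta_0=\rho_{k+1}/(100\ell)$ and $\theta=50\ell\eta_0=\rho_{k+1}/2$. Replace Seed$(R)$ by the following breadth-first procedure, starting from $B=R$.

At a node $B$, choose a nonempty $A\subseteq B$ of minimum conductance. Suppose that $A$ has a partition into nonempty sets $A',A''$ with $p(A',A'')\le\eta_0\min\{\mu(A'),\mu(A'')\}$. Then make $A'$ and $A''$ the children. If there is no such partition, return $A$. A returned set is pure, since a nonconstant $\eta_0$-stable labeling would supply such a partition.

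Minimality gives $\phi(A'')\ge\phi(A)$. Therefore
$$\phi(A')\mu(A')=\phi(A)\mu(A)+2p(A',A'')-\phi(A'')\mu(A'')\le(\phi(A)+2\eta_0)\mu(A'),$$
and the same bound holds for $A''$. All sets at depth at most $\ell$ thus have conductance at most $\theta+2\ell\eta_0<\rho_{k+1}$. There cannot be $k+1$ disjoint such sets. So the procedure stops at depth less than $\ell$, and the whole construction creates at most $k$ seeds. Lemma B.3 completes the proof. □

*Proof of Corollary 3.3.* The transition operator $\tilde P$ is positive semidefinite and fixes constants. Its range is $\operatorname{span}\{f_j\}$, which has dimension at most $k$. By (2.2), any minimizer $g$ has
$$K_g=\tilde P-\min\{\tau,1\}J,$$
the positive part of $\tilde P-\tau J$. The coordinates of $g$ and the constant function therefore span every $f_j$. Hence the probe of Theorem 3.1 is an affine probe on $g$. □

### B.3 Proof of Theorem 3.4

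*Proof.* We construct an acyclic Markov chain whose states realize all $2^m$ label vectors. Each label will change slowly, and there will be at most $k$ absorbing states. Lemma B.4 then turns the chain into a graph.

Let $t=2^a$ be the largest power of two with $t\le\frac1{30}\log_2k$. Then $t\ge4$ and $t>\frac1{60}\log_2k$. Let $Z=\mathbb F_2^{2a}$, so that $|Z|=t^2$.

**Step 1: hash families.** There is a list $\mathcal H$ of $n=\lceil6t^2\ln m\rceil$ maps $[m]\to Z$ such that any two distinct indices collide under at most a $2/t^2$ fraction of them. Indeed, for independent uniform maps, Chernoff's bound shows that a given pair violates this with probability at most $e^{-n/(3t^2)}\le m^{-2}$.

There is also a list $\mathcal G$ of $\lceil t^2e^t\rceil$ maps $Z\to[t]$ such that every $T\subseteq Z$ with $|T|\le t$ is mapped injectively by one of them. A uniform map is injective on $T$ with probability at least $t!/t^t\ge e^{-t}$. So a random list fails with probability at most $2^{t^2}e^{-t^2}<1$.

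**Step 2: states and labels.** A state of the first type is a set $S\subseteq[m]$. Its labels are $y_j(S)=\mathbb 1[j\in S]$.

For the second type, fix a complete binary tree with leaf set $[t]$. A node has *level* $i$ if it has $2^i$ leaves below it. A state of the second type consists of:

- maps $h\in\mathcal H$ and $g\in\mathcal G$;
- a *frontier*, which is a set of tree nodes whose leaf sets partition $[t]$;
- for each frontier node $v$ of level $i$, a subspace $V_v\subseteq Z$ of codimension $2i$;
- for each leaf $b$ below a frontier node $v$, a set $C_b$ that is empty or a coset of $V_v$.

Its label $y_j$ is $1$ exactly when $h(j)\in C_{g(h(j))}$. Its *weight* $W$ is the sum of $4^i$ over its frontier nodes of level $i\ge1$.

**Step 3: transitions.** Define a Markov kernel $Q$ by four rules.

(a) From $S$ with $|S|>t$, delete a uniformly random element.

(b) From $S$ with $|S|\le t$, choose $h\in\mathcal H$ uniformly, and take the first $g\in\mathcal G$ that is injective on $h(S)$. Move to the state whose frontier is the root, with $V_{\rm root}=\{0\}$ and $C_b=h(S)\cap g^{-1}(b)$.

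(c) From a state of the second type with $W\ge t$, choose a frontier node $v$ of level $i\ge1$ with probability $4^i/W$. Choose uniformly a subspace $V'\supseteq V_v$ with $\dim(V'/V_v)=2$. Replace $v$ by its two children, both carrying $V'$. Replace each nonempty $C_b$ below $v$ by $C_b+V'$.

(d) A state of the second type with $W<t$ is absorbing.

Let $\mathcal X$ consist of all states of the first type and all states reachable from them. Give $S$ the height $|S|+t$. The height of a state of the second type is the number of internal tree nodes not yet replaced, which is at most $t-1$. Transitions (a), (b) and (c) strictly decrease the height.

**Step 4: each label changes with probability at most $4/t$.** Fix $j$. In (a), the probability is at most $1/t$. In (b), the new label is $\mathbb 1[h(j)\in h(S)]$. It differs from the old one only if $j\notin S$ collides with an element of $S$, which has probability at most $2/t$.

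In (c), put $z=h(j)$ and $b=g(z)$. Let $v$ be the frontier node above $b$, and $i$ its level. The label can change only if $i\ge1$, $C_b\ne\emptyset$ and $z\notin C_b$. In that case $z-C_b$ is a nonzero element of $Z/V_v$, a space with $4^i$ elements. The label changes exactly when $v$ is chosen and this element lies in $V'/V_v$. The probability of this is
$$\frac{4^i}{W}\cdot\frac3{4^i-1}\le\frac4W\le\frac4t .$$

**Step 5: there are at most $k$ absorbing states.** Fix $h$ and $g$. Going down the tree, record for each internal node whether it has been replaced and, if so, which subspace was chosen. A node of level $i$ has at most $16^i$ possible records, and there are $t/2^i$ such nodes. The number of frontiers with subspaces is therefore at most
$$\prod_{i\ge1}16^{it/2^i}\le2^{8t}.$$
There are at most $2^t$ choices for which sets $C_b$ are empty. A frontier node of level $i$ allows at most $(4^i)^{2^i}$ choices of cosets. This is $1$ for $i=0$. For $i\ge1$ it is at most $2^{4^i}$, because $2i\le2^i$. An absorbing state thus has at most $2^W<2^t$ choices of cosets in total. Since $t\ge4$, the number of absorbing states is at most
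$$|\mathcal H|\,|\mathcal G|\,2^{10t}\le14\,t^4e^t\,2^{10t}\ln m\le2^{15t}\ln m\le\sqrt k\cdot\sqrt k=k .$$

**Step 6: the graph.** Let $P_\varepsilon$ be given by Lemma B.4, and let $\lambda^\varepsilon$ be the $(k+1)$-th eigenvalue of $I-P_\varepsilon$. Since $|\mathcal X|\ge2^m>k$, Step 5 gives $\lambda^\varepsilon\to1$. By Step 4, the labelings are $(4/t+o(1))$-stable. Also $\ell\le\log_2k+1$, so
$$\frac4t<\frac{240}{\log_2k}\le\frac{242}{\ell}.$$
Put $c=\lambda/\lambda^\varepsilon$ and $P=(1-c)I+cP_\varepsilon$, keeping the same marginal. For small $\varepsilon$ we have $c\le\frac12$ and $\lambda_{k+1}=\lambda$, and all $m$ labelings are $(250\lambda/\ell)$-stable.

To generate this graph by augmentation, draw an input as follows. With probability $2c$ it is a random edge of the graph of $P_\varepsilon$, and an augmentation is a uniform endpoint. Otherwise it is a sample from the marginal, and augmentation leaves it unchanged.

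**Step 7: the dimension bound.** Let $\mathcal T$ be uniform on the $2^m$ states of the first type. Given the probes, let
$$\mathcal P=\big\{(\mathbb 1[w_j^\top v+b_j>0])_{j\le m}:v\in\mathbb R^d\big\}.$$
Any $d+1$ of the affine functions $w_j^\top v+b_j$ have a nontrivial linear combination that is constant. The sign pattern of its coefficients and the opposite pattern cannot both occur. So $\mathcal P$ has VC dimension at most $d$, and Sauer's lemma gives $|\mathcal P|\le(m+1)^d$. Zero error requires $\mathcal P=\{0,1\}^m$, and hence $d\ge m$.

Under $\mathcal T$, the label vector $Y$ is uniform on $\{0,1\}^m$. For each $\pi\in\mathcal P$, the variable $\frac m2-\|Y-\pi\|_1$ is centered and sub-Gaussian with variance proxy $m/4$. The maximal inequality for sub-Gaussian variables gives
$$\mathbb E\min_{\pi\in\mathcal P}\|Y-\pi\|_1\ge\frac m2-\sqrt{\frac{m\ln|\mathcal P|}2}.$$
The vector of predictions always lies in $\mathcal P$. Dividing by $m$ proves (3.5). □

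**Lemma B.4.** *Let $Q$ be a Markov kernel on a finite set, with $k'$ absorbing states. Suppose that an integer-valued height $\operatorname{ht}$ strictly decreases along every transition from a nonabsorbing state. Then there are positive-pair graphs whose transition matrices satisfy $P_\varepsilon\to Q$ as $\varepsilon\to0$. Exactly $k'$ eigenvalues of $P_\varepsilon$ tend to $1$, and the others tend to $0$.*

*Proof.* Take
$$p_\varepsilon(x,x')\ \propto\ \varepsilon^{\operatorname{ht}(x)}Q(x,x')+\varepsilon^{\operatorname{ht}(x')}Q(x',x).$$
For $x'\ne x$, the second term is $O(\varepsilon^{\operatorname{ht}(x)+1})$. The diagonal term is $2\varepsilon^{\operatorname{ht}(x)}$ if $x$ is absorbing, and zero otherwise. Normalizing row $x$ gives $P_\varepsilon(x,\cdot)\to Q(x,\cdot)$. When states are ordered by height, $Q$ is triangular. Its diagonal has $k'$ ones and is otherwise zero. The claim follows from the continuity of eigenvalues. □

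### B.4 Proof of Proposition 2.1

*Proof.* Put $\beta=\eta/2$ and choose $n$ with $(1-\beta)^n<\frac12$. Take states $(\sigma,i)$ with $\sigma=\pm1$ and $0\le i\le n$. The state $(\sigma,i)$ has label $\sigma$ and height $i$. The states $(\sigma,0)$ are absorbing. For $i\ge1$, the kernel $Q$ moves from $(\sigma,i)$ to $(\sigma,i-1)$ with probability $1-\beta$, and to $(-\sigma,0)$ otherwise.

Apply Lemma B.4 with small $\varepsilon$. The labeling is then $\eta$-stable, and all but two eigenvalues of $P_\varepsilon$ are below $\frac12$. The matrix $P_\varepsilon$ commutes with the reflection $\sigma\mapsto-\sigma$. On odd functions, $Q$ has the simple eigenvalue $1$, with eigenfunction
$$v_0(\sigma,i)=\sigma\big(2(1-\beta)^i-1\big).$$
So the two leading eigenfunctions of $P_\varepsilon$ are the constant and a function $v$ close to $v_0$. In particular,

$$v(-1,0)<v(+1,n)<v(-1,n)<v(+1,0). \tag{B.4}$$

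Add a separate component of $d+1$ points, all labeled $+1$. On it, the chain stays put with probability $\frac12$ and otherwise jumps to a uniform point of the component. This adds the eigenvalue $1$ once and the eigenvalue $\frac12$ with multiplicity $d$. Hence $\lambda_4=\frac12$.

For every $\tau\ge0$, the operator $P-\tau J$ has at least $d$ eigenvalues that are at least $\frac12$. By (2.2) and the Eckart–Young theorem, the coordinates of any minimizer lie in the span of the eigenfunctions of $P$ with eigenvalue at least $\frac12$. On the first component, they are therefore affine functions of $v$. An affine probe changes its prediction at most once along the four points in (B.4), whereas their labels alternate. □
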